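\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite, amsmath, amssymb, amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\rg}[1]{\mathring{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\begin{document}
\title{Exact Bilinear Koopman Models of Discrete-Time Nonlinear Control Systems: Necessary and Sufficient Conditions under Sobolev Input Kernels of Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Morris, Ye and Tang recently stated that a finitely smooth, nondegenerate, fully actuated system is exactly bilinear, with a bounded operator, once its state and input are lifted by linear--radial Sobolev kernels. We show that this conclusion fails for every system satisfying their hypotheses, and we replace their theorem by necessary and sufficient conditions on compact Lipschitz regions. Consider linear--radial state kernels whose spectral density is monotone and has a bounded exponential rate of decay, and $C^1$ dynamics that are nowhere flat in the input. An exact model exists for Sobolev input kernels of every order \emph{if and only if} the state Jacobian has norm below one and the dynamics are smooth, with $k$-th state derivatives of size $e^{o(k^2)}$. A state kernel with log-normal spectral decay then gives a Hilbert--Schmidt model, without nondegeneracy, full actuation or star-convexity. On an invariant region we also treat all continuous state kernels in which monomials have at most exponentially growing norms. There, existence for every input order is equivalent to an exponential bound on mixed input derivatives. For systems in the above smoothness class with uniformly controllable linearizations, it is equivalent to contraction after finitely many steps.
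\end{abstract}

\section{Introduction}
A Koopman model of the control system
\begin{equation}\label{eq:system}
x^+=f(x,u),\qquad x\in\X\subset\R^n,\quad u\in\U\subset\R^m,\quad f(0,0)=0,
\end{equation}
can be iterated only if it returns the lifted successor to the space in which the current state was lifted. Morris, Ye and Tang \cite{myt} proposed a model of this kind. The state and the input are lifted into separate reproducing kernel Hilbert spaces (RKHSs), and one bounded operator acts on the two features and their tensor product (see \eqref{eq:bilinear}). Their main result \cite[Theorem 1]{myt} asserts that the operator exists for linear--radial Sobolev kernels under four hypotheses:
\begin{enumerate}
\item[(i)] $\X$ and $\U$ are compact and star-convex;
\item[(ii)] $f$ has a prescribed finite smoothness;
\item[(iii)] $\inf_x|\det\D_xf(x,0)|>0$;
\item[(iv)] $\operatorname{mes}\{u:f(x,u)\in S\}\le c\operatorname{mes}S$ for all $x$ and all Borel $S\subset\X$.
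\end{enumerate}
The last is a form of full actuation. The result has since been quoted as establishing exact bilinearity in discrete time \cite{tang26}. Three issues determine whether such a statement can hold.

\paragraph{Spaces on which the model is exact}
Without inputs, Sobolev RKHSs are invariant under smooth nondegenerate maps \cite{kohne}, and so are their linear--radial versions \cite{tangye}. With inputs, Lazar \cite{lazar} obtained a bounded operator from $L^2(\X)$ to $L^2(\X)\otimes L^2(\U)$. Point evaluations are unbounded on these spaces, so a state has no canonical feature in them. Bevanda et al.\ \cite{bevanda} use tensor product RKHSs, but approximate the operator as a map into $L^2$. Neither result gives an exact model between RKHSs.

\paragraph{Regularity consumed by the tensor product}
The norm of $H^s(\X)\otimes H^s(\U)$ contains mixed derivatives of total order $2s$, whereas the proof of \cite[Lemma 5]{myt} estimates only those of total order $s$. We will see that this gap cannot be closed. Each time step uses up derivatives, and the dynamics must restore them. Contraction can do so on spaces of very smooth functions. This mechanism is familiar from transfer operators in the analytic \cite{ruelle} and ultradifferentiable \cite{jezequel} settings.

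\paragraph{Restrictions imposed on the dynamics}
Boundedness of a composition operator can itself constrain an autonomous map. The Gaussian RKHS admits only affine maps \cite[Appendix E]{colbrook}. Ishikawa \cite{ishikawa} excluded expanding directions at periodic points, for many spaces of smooth functions, by examining the action on leading Taylor coefficients. We adapt his idea to input derivatives and to points that need not be periodic. We know of no earlier necessary and sufficient condition for the model of \cite{myt}.

\par This paper supplies such conditions. The theorem of \cite{myt} cannot be strengthened as it stands, because its conclusion is false under its hypotheses (Proposition \ref{prop:sobolev}). We therefore keep the model and its Sobolev input kernels, and let the state kernel vary. Theorem \ref{th:model} treats the linear--radial kernels of Definition \ref{def:weight}. Among $C^1$ systems that are nowhere flat in the input, a condition weaker than (iv), it identifies exactly those that have a model for every input order. Its existence part uses none of star-convexity, (iii) and (iv), and yields a Hilbert--Schmidt operator. Theorems \ref{th:general} and \ref{th:controllable} give the corresponding answers on an invariant region for state kernels that need not be radial, provided that monomials have at most exponentially growing norms.

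\section{Preliminaries}
Throughout, $\X$ and $\U$ are closures of bounded connected Lipschitz domains, both contain the origin, and $f$ is continuous. A Lipschitz boundary is also required in \cite[Lemma 1]{myt}. Derivatives on these sets are understood to be continuous up to the boundary, and $\norm{\D^kh}$ is the Euclidean operator norm of the $k$-th derivative. Spaces are complexified when convenient. The constants $C,c>0$ may change from line to line.

\subsection{Linear--Radial Kernels and the Bilinear Model}
\begin{definition}[Weights]\label{def:weight}
A \emph{weight} is a nondecreasing function $w:[0,\infty)\to[1,\infty)$ with $\int_{\R^n}w(|\xi|)^{-2}d\xi<\infty$ and $\sup_t w(t+1)/w(t)<\infty$. Let $\mc H_w$ be the RKHS on $\R^n$ with norm
$$\textstyle\norm{g}_w^2=(2\pi)^{-n}\int|\hat g(\xi)|^2w(|\xi|)^2d\xi .$$
Its kernel $\rho(|x-x'|)$ is radial, with spectral density $w^{-2}$. The \emph{linear--radial kernel with weight $w$} is $\rg\kappa(x,x')=(x\cdot x')\rho(|x-x'|)$.
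\end{definition}
The RKHS $\rg{\mc H}_w$ of $\rg\kappa$ consists of the functions $\sum_ix_ig_i$ with $g_i\in\mc H_w$ \cite{tangye}. The squared norm is the minimum of $\sum_i\norm{g_i}_w^2$ over such representations. We write $\rg{\mc H}_x$ for its restriction to $\X$ and $\rg\phi_x$ for the canonical feature.

The Sobolev weights $(1+t)^s$, $s>n/2$, give the kernels of \cite{myt} up to equivalence of norms, which affects none of our statements. The Gaussian kernel does not come from a weight. We will use the \emph{log-normal weights}
$$w_b(t)=\exp\big((\log^+t)^2/(4b)\big),\qquad b>0 .$$
Maximizing over real $k\ge 0$ and rounding to an integer shows that
\begin{equation}\label{eq:wb}
e^{-b/4}w_b(t)\le\sup_{k=0,1,2,\dots}e^{-bk^2}t^k\le w_b(t).
\end{equation}

The \emph{input kernel of order $r>m/2$} is the linear--radial kernel on $\U$ with weight $(1+t)^r$. Its RKHS is $\rg{\mc H}_u$ and its feature is $\rg\varphi_u$. A \emph{bilinear model} is a bounded linear operator $M$ such that
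\begin{equation}\label{eq:bilinear}
\rg\phi_{f(x,u)}=M\rg\psi_{(x,u)},\qquad \rg\psi_{(x,u)}:=(\rg\phi_x,\ \rg\varphi_u,\ \rg\phi_x\otimes\rg\varphi_u),\qquad (x,u)\in\X\times\U .
\end{equation}
We read the left side in $\rg{\mc H}_w$, so $\X$ need not be invariant. If $f(\X\times\U)\subset\X$, as the setting of \cite[Theorem 1]{myt} presupposes, then $M$ maps into $\overline{\operatorname{span}}\{\rg\phi_x:x\in\X\}\cong\rg{\mc H}_x$, and \eqref{eq:bilinear} is exactly the model of \cite{myt}.

Adjoin the constants by setting $\mc G_x=\R\oplus\rg{\mc H}_x$ and $\mc G_u=\R\oplus\rg{\mc H}_u$. The domain of $M$ is the subspace of functions in $\mc G_x\otimes\mc G_u$ that vanish at $(0,0)$. By the reproducing property, a model exists if and only if $K:g\mapsto g\circ f$ is bounded into $\mc G_x\otimes\mc G_u$, and then $M=K^*$. In that case every bounded functional $\Lambda$ on $\mc G_u$ satisfies
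\begin{equation}\label{eq:slice}
\big\lVert x\mapsto\Lambda[g(f(x,\cdot))]\big\rVert_{\mc G_x}\le\norm{M}\,\norm{\Lambda}\,\norm{g}.
\end{equation}

If $r>p+m/2$, then $u\mapsto\rg\varphi_u$ is $C^p$ in norm, so $\mc G_u$ embeds in $C^p(\U)$. Similarly, put $B_k^2=\int(1+|\xi|)^{2k}w(|\xi|)^{-2}d\xi$. If $B_k<\infty$, then $x\mapsto\rg\phi_x$ is $C^k$ in norm. The Cauchy--Schwarz inequality and the product rule give
\begin{equation}\label{eq:moment}
\sup_\X\norm{\D^kh}\le C(k+1)B_k\norm{h}_{\mc G_x},
\end{equation}
with $C$ independent of $k$.

Fix a real Schwartz function $\chi$ with $\chi(0)=1$ and with $\hat\chi$ supported in the unit ball. Since $w(t+1)\le Cw(t)$, the functions $\chi(\cdot-x_0)$ and $x_i\chi(\cdot-x_0)$ are bounded multipliers of every $\mc H_w$.

\subsection{Expansion in the Input Variable}
\begin{lemma}\label{lem:expand}
There are trigonometric functions $\eps_l$ and linear functionals $\Lambda_l$, $l\in\mathbb Z^m$, such that $h=\sum_l(\Lambda_lh)\eps_l$ uniformly on $\U$ for all $h\in C^{m+1}(\U)$. For all $p$ and $r$,
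$$|\Lambda_lh|\le C_p(1+|l|)^{-p}\norm{h}_{C^p(\U)},\qquad \norm{\eps_l}_{\mc G_u}\le C_r(1+|l|)^{r+2}.$$
\end{lemma}
\begin{proof}
Stein's extension operator \cite[Ch.~VI, Theorem 5]{stein} is bounded from $W^{p,\infty}$ of a Lipschitz domain to $W^{p,\infty}(\R^m)$ for all $p$ simultaneously. Extend $h$ and multiply by a cutoff that equals $1$ on $\U$ and is supported in a cube $(-\pi L,\pi L)^m$. Take Fourier coefficients in the real basis $\eps_l(u)=\cos(l\cdot u/L)+\sin(l\cdot u/L)$. For the last bound, write $\eps_l(u)=1+\sum_ju_j\int_0^1\partial_j\eps_l(\tau u)d\tau$ and multiply the integrals by the cutoff.
\end{proof}

\subsection{Tame Dynamics}
\begin{definition}[Tame maps]
A map $f\in C^\infty(\X\times\U)$ is \emph{tame} if for every $a>0$ and every multi-index $\beta$ there is $C_{a,\beta}$ such that
$$\sup_{\X\times\U}\norm{\D_x^k\partial_u^\beta f}\le C_{a,\beta}\,e^{ak^2}\qquad\text{for all }k\ge0 .$$
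\end{definition}
Analytic maps and Gevrey maps of any order are tame. Tameness is preserved by composition in the state variable. Indeed, let $f$ be tame. Let $h(y,u')$ be tame with $f(\X\times\U)\subset\X$, or let $h(y)$ be analytic near the range of $f$. By Fa\`a di Bruno's formula, a derivative of $h(f(x,u),u')$ of order $k$ in $x$ and order $p$ in $(u,u')$ is a sum of at most $(k+p)^{k+p}$ terms. Each is bounded by $C_{a,p}^{k+p+1}e^{a(k+p)^2+ak^2}$, and $a>0$ is arbitrary.

\begin{lemma}[Bonet, Braun, Meise \& Taylor \cite{bbmt}]\label{lem:bbmt}
Write $|h|_{a,S}=\sup_ke^{-ak^2}\sup_S\norm{\D^kh}$. If $h\in C^\infty(\X)$ and $|h|_{a,\X}<\infty$ for all $a>0$, then $h$ has an extension $H\in C^\infty(\R^n)$ with $|H|_{a,S}<\infty$ for all $a>0$ and all compact $S$.
\end{lemma}
This is their Whitney extension theorem for the Beurling class of the strong weight function $(\log^+t)^2$; see also \cite[\S12]{rainer}. The Whitney remainder conditions hold because any two points of $\X$ are joined in $\X$ by a path of length at most a constant times their distance.

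\begin{lemma}\label{lem:extend}
Let $f$ be tame, let $S$ be a closed ball containing $\X$ in its interior, and let $a>0$. Then $f$ has a smooth extension $F$ to $S\times\U$ with $\sup_u|\partial_u^\beta F(\cdot,u)|_{a,S}<\infty$ for every $\beta$.
\end{lemma}
\begin{proof}
Put $f_l(x)=\Lambda_lf(x,\cdot)$. For each $a'>0$, Lemma \ref{lem:expand} shows that $|f_l|_{a',\X}$ decays faster than any power of $|l|$. Lemma \ref{lem:bbmt} and the open mapping theorem for Fr\'echet spaces give extensions $F_l$ with $|F_l|_{a,S}\le C|f_l|_{a',\X}$, where $a'$ and $C$ do not depend on $l$. Take $F=\sum_lF_l\eps_l$.
\end{proof}

\section{Bilinear Koopman Model}
In this section the state kernel is linear--radial. We first decide when a model exists, and then note the consequences for estimation from data.

\subsection{Existence of a Bilinear Koopman Model}
Say that $f$ is \emph{nowhere flat in the input} if for every $(x,u)\in\X\times\U$ there is $N$ such that
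$$\limsup_{\U\ni u'\to u}\ |f(x,u')-f(x,u)|\,/\,|u'-u|^N>0 .$$
This holds if $\D_uf$ never vanishes, so one input can suffice for any number of states. It also follows from (iv). Indeed, flatness at $(x,u)$ would send a set of inputs of measure at least $c\delta^m$ into a ball of radius $\delta^N$, for every $N$ and all small $\delta$.

\begin{theorem}\label{th:model}
Let $f\in C^1(\X\times\U)$ be nowhere flat in the input, and put $\lambda=\max_{\X\times\U}\norm{\D_xf}$. The following are equivalent.
\begin{enumerate}
\item[(a)] For every input order $r>m/2$, a bilinear model exists for some weight $w$.
\item[(b)] The map $f$ is tame and $\lambda<1$.
\item[(c)] There is $b_0>0$ such that, for every input order $r>m/2$ and every $0<b\le b_0/r$, a bilinear model exists for the weight $w_b$, and $M$ is Hilbert--Schmidt.
\end{enumerate}
The implication (b)$\Rightarrow$(c) does not need the non-flatness assumption, and $b_0$ depends only on $n$, $m$ and $\lambda$. If $f$ is tame and $\D_uf$ never vanishes, then for each single order $r>1+m/2$ a model exists for some weight if and only if $\lambda<1$.
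\end{theorem}

We first explain why Sobolev weights must be abandoned. Call an interior point of $\X\times\U$ a \emph{coupling point} if $f$, $\D_xf$ and $\D_uf$ are all nonzero there. For $f\in C^1$, coupling points exist near any $(x,u)$ at which $\D_xf\ne0$ and $f(x,\cdot)$ is not locally constant. At a point $(x_0,u_0)$ we write
$$y_0=f(x_0,u_0),\qquad A=\D_xf(x_0,u_0),\qquad \ell(y)=y\cdot y_0/|y_0|^2\quad(\text{if }y_0\ne0).$$
Note that $\ell g$ has norm at most $\norm{g}_w/|y_0|$ in $\rg{\mc H}_w$.

\begin{proposition}\label{prop:sobolev}
If $f\in C^1$ has a coupling point, then no bilinear model exists with a Sobolev weight $(1+t)^s$, whichever continuous input kernel with $\rg\varphi_0=0$ is used. In particular, the conclusion of \cite[Theorem 1]{myt} fails for every $f:\X\times\U\to\X$ satisfying (i)--(iv), such as $f(x,u)=(x+u)/2$ on $[-1,1]^2$.
\end{proposition}
\begin{proof}
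Suppose that a model exists, and let $(x_0,u_0)$ be a coupling point. Take a smooth $\gamma$ supported in the open unit ball with $\gamma(0)=1$, a vector $z$ with $|Az|=1$, and an integer $k>s$. For $R\ge1$, the function $g_R(y)=\ell(y)\gamma(R(y-y_0))$ has norm at most $CR^{s-n/2}$. Fix $u$ with $f(x_0,u)\ne y_0$, and let $h_R=g_R(f(\cdot,u_0))-g_R(f(\cdot,u))$. By \eqref{eq:slice},
$$\norm{h_R}_{\mc G_x}\le CR^{s-n/2}\norm{\rg\varphi_u-\rg\varphi_{u_0}} .$$
As $R\to\infty$, we have $h_R(x_0+jz/R)\to\gamma(jAz)$, which is $1$ for $j=0$ and $0$ for $j=1,\dots,k$. Hence the $k$-th finite difference satisfies $|\Delta^k_{z/R}h_R(x_0)|\to1$.

On the other hand, every $h\in\mc G_x$ extends to $H^s(\R^n)$ with norm at most $C\norm{h}_{\mc G_x}$. Therefore
$$|\Delta^k_{z/R}h(x_0)|\le C\norm{h}_{\mc G_x}\Big(\int\frac{\min(1,|\xi|/R)^{2k}}{(1+|\xi|)^{2s}}d\xi\Big)^{1/2}\le CR^{n/2-s}\norm{h}_{\mc G_x}.$$
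It follows that $1\le C\norm{\rg\varphi_u-\rg\varphi_{u_0}}$ with $C$ independent of $u$. Since $u$ can be taken arbitrarily close to $u_0$, this contradicts continuity of the input kernel.

Finally, (iii) gives $\D_xf(x,0)\ne0$, and (iv) with $S$ a singleton shows that $f(x,\cdot)$ is not locally constant. So a coupling point exists under (i)--(iv).
\end{proof}

The idea behind Theorem \ref{th:model} is a balance of frequencies. For a wave of frequency $R$, the input norm costs a power of $R$, while composition with $f$ moves the frequency in $x$ to about $\lambda R$. The ratio $w(R)/w(\lambda R)$ must pay for that power, and log-normal growth is the slowest that does so. The next three lemmas make this precise, starting with sufficiency.

\begin{lemma}\label{lem:suff}
If $f$ is tame and $\lambda<1$, then (c) holds with $b_0=b_0(n,m,\lambda)$.
\end{lemma}
\begin{proof}
Fix $\lambda<\lambda_1<\lambda_2<1$ and the integer $p\in(r+m+2,r+m+3]$. Put $\sigma=e^{2b(n+1)}$. Choose $b_0$ so that $b\le b_0/r$ and $r>m/2$ imply
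\begin{equation}\label{eq:b}
\sigma\lambda_1\le\lambda_2,\qquad \log(1/\lambda_2)/(2b)>p+n/2 .
\end{equation}
Let $F$ be given by Lemma \ref{lem:extend} with $a=b/8$. Choose an open set $O$ with $\X\subset O\subset S$ and $\norm{\D_xF}\le\lambda_1$ on $O\times\U$. For a function $h$ on $O$ or on $\R^n$, define
$$N_j(h)=\sup_{k\ge0}e^{-b(k-j)^2}\sup_x\norm{\D^kh(x)},\qquad N=N_{n+1}.$$
Constants below may depend on $b$, $r$ and $f$, but not on $\xi$, $u$ or $k$.

\emph{Step 1: products.} We have
$$\sum_{i=0}^k\binom ki e^{-2bi(k-i)}\le2\sum_{i\le k/2}\frac{(ke^{-bk})^i}{i!}\le C .$$
Since $e^{-b(k-j)^2}$ is a constant multiple of $e^{-bk^2}(e^{2bj})^k$, the Leibniz rule gives
\begin{equation}\label{eq:algebra}
N_j(h_1h_2)\le CN_j(h_1)N_j(h_2).
\end{equation}

\emph{Step 2: the state norm.} We claim that every $h$ on $O$ satisfies
\begin{equation}\label{eq:embed}
\norm{h}_{\mc G_x}\le CN(h).
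\end{equation}
Let $\zeta$ be a Gevrey cutoff supported in $O$ and equal to $1$ on $\X$. By \eqref{eq:algebra} we may replace $h$ by $\zeta h$, which is defined on $\R^n$. Put $h_i(x)=\int_0^1\partial_ih(\tau x)d\tau$ and $v_i=\zeta h_i$, so that $h=h(0)+\sum_ix_iv_i$ on $\X$. Then $N_n(v_i)\le CN_n(h_i)\le CN(h)$. Since $v_i$ has compact support, integration by parts gives $|\xi|^{k+n}|\hat v_i(\xi)|\le Ce^{bk^2}N(h)$ for all $k\ge0$. Also $|\hat v_i|\le CN(h)$. By \eqref{eq:wb},
$$w_b(|\xi|)\,|\hat v_i(\xi)|\le C(1+|\xi|)^{-n}N(h).$$
The right side is square integrable, which proves \eqref{eq:embed}.

\emph{Step 3: plane waves.} Let $\norm{\D_x^jF}\le C_0e^{bj^2/8}$ with $C_0\ge1$. Fa\`a di Bruno's formula writes $\D_x^ke^{\mathrm i\xi\cdot F}$ as a sum over partitions of $\{1,\dots,k\}$. At most $k^{2d}$ partitions have $k-d$ blocks, since such a partition is determined by $d$ pairs of elements. It has at most $d$ blocks that are not singletons, and the squares of their sizes sum to at most $4d^2$. Thus, on $O\times\U$,
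$$\norm{\D_x^ke^{\mathrm i\xi\cdot F}}\le\sum_{d=0}^k(\lambda_1|\xi|)^{k-d}\,(C_0k^2/\lambda_1)^d\,e^{bd^2/2}.$$
For $d\le k$ we have $-k^2+d^2/2\le-(k-d)^2-kd/2$. Using \eqref{eq:wb} with the index $k-d$, we obtain
$$e^{-bk^2}\sigma^k\norm{\D_x^ke^{\mathrm i\xi\cdot F}}\le w_b(\sigma\lambda_1|\xi|)\sum_{d=0}^k\big(\sigma C_0k^2e^{-bk/2}/\lambda_1\big)^d .$$
The ratio of this geometric sum tends to $0$ as $k\to\infty$, so the sum is bounded in $k$. Hence $N(e^{\mathrm i\xi\cdot F(\cdot,u)})\le Cw_b(\lambda_2|\xi|)$.

\emph{Step 4: the tensor norm.} Let $E_{i,\xi}=F_ie^{\mathrm i\xi\cdot F}$, where $F_i$ is the $i$-th component of $F$. For $|\beta|\le p$, the derivative $\partial_u^\beta E_{i,\xi}$ is a finite sum of products of $e^{\mathrm i\xi\cdot F}$, input derivatives of $F$, and at most $p$ components of $\xi$. By \eqref{eq:algebra} and Step 3,
$$N(\partial_u^\beta E_{i,\xi}(\cdot,u))\le C(1+|\xi|)^pw_b(\lambda_2|\xi|).$$
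Expand $E_{i,\xi}=\sum_l(\Lambda_lE_{i,\xi})\otimes\eps_l$ and apply \eqref{eq:embed} to each coefficient. Since $\sum_l(1+|l|)^{r+2-p}<\infty$, Lemma \ref{lem:expand} gives
$$\norm{E_{i,\xi}}_{\mc G_x\otimes\mc G_u}\le C(1+|\xi|)^pw_b(\lambda_2|\xi|).$$

For $t\ge1/\lambda_2$, the ratio $w_b(\lambda_2t)/w_b(t)$ is a constant multiple of $t^{-\log(1/\lambda_2)/(2b)}$. By \eqref{eq:b}, the map $\xi\mapsto E_{i,\xi}/w_b(|\xi|)$ therefore lies in $L^2(\R^n;\mc G_x\otimes\mc G_u)$. It is measurable because its point evaluations are continuous and the space is separable. Hence
$$T_ig=(2\pi)^{-n}\int\hat g(\xi)E_{i,\xi}\,d\xi=f_i\cdot(g\circ f)$$
defines a Hilbert--Schmidt operator from $\mc H_{w_b}$ to $\mc G_x\otimes\mc G_u$. The minimal representation $g=\sum_iy_ig_i$ defines a linear isometry $g\mapsto(g_i)$ from $\rg{\mc H}_{w_b}$ into $\mc H_{w_b}^n$, and $Kg=\sum_iT_ig_i$. So $K$ and $M$ are Hilbert--Schmidt.
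\end{proof}

The next lemma shows that any model with a sufficiently smooth input kernel forces log-normal growth of the weight.

\begin{lemma}\label{lem:smooth}
Let $f\in C^1$ have a coupling point. There is $\Theta>0$, depending only on $f$, with the following property. If a model exists with weight $w$ and input order $r>p+m/2$, where $p>n$ is an integer, then
$$\log B_k\le\frac{\Theta k^2}{p-n}+O(k),\qquad \liminf_{t\to\infty}\frac{\log w(t)}{(\log t)^2}\ge\frac{p-n}{4\Theta}.$$
\end{lemma}
\begin{proof}
At a coupling point $(x_0,u_0)$, choose a unit vector $\eta$ outside the null spaces of $A^\top$ and $(\D_uf)^\top$. Then choose $z$ and $v$ with $\eta\cdot Az=1$ and $\eta\cdot\D_uf(x_0,u_0)v=\pi$. Constants $C$ below do not depend on $k$ or $R$. Put
$$g_R(y)=\ell(y)\chi(y-y_0)\cos(R\,\eta\cdot y),\qquad h_R(x)=\sum_{j=0}^p(-1)^j\binom pj g_R\big(f(x,u_0+jv/R)\big).$$
We have $\norm{g_R}\le Cw(R+1)\le Cw(R)$. The $p$-th difference with step $v/R$ has norm $O(R^{-p})$ on $C^p(\U)$. So \eqref{eq:slice} gives $\norm{h_R}_{\mc G_x}\le CR^{-p}w(R)$ for large $R$.

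As $x\to x_0$ and $R\to\infty$, the phase of the $j$-th term is $R\,\eta\cdot f(x,u_0)+j\pi+o(1)$. Hence
$$h_R(x)=2^p\cos\big(R\,\eta\cdot f(x,u_0)\big)+o(1).$$
Along $x=x_0+\tau z$, the function $\eta\cdot f(x,u_0)$ has slope at least $1/2$ for small $\tau$. Consequently there is $R_1\ge1$ such that, whenever $R\ge R_1(k+1)$, the function $h_R(x_0+\tau z)$ takes values of alternating sign and modulus at least $1$ at $k+1$ points of $[0,2\pi(k+1)/R]$.

All terms of the $k$-th divided difference at these points have the same sign. Its modulus is therefore at least $(R/(2\pi(k+1)))^k$. If $B_k<\infty$, the mean value theorem for divided differences and \eqref{eq:moment} give
$$\Big(\frac{R}{2\pi(k+1)}\Big)^k\le\frac{|z|^k}{k!}\,C(k+1)B_k\,R^{-p}w(R).$$
Since $(k+1)^k/k!\le e^{k+1}$ and $k+1\le2^k$, we obtain
\begin{equation}\label{eq:gain}
(1+R)^{k+p}/w(R)\le CL^kB_k,\qquad L:=\max(2,\,8\pi e|z|).
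\end{equation}
Integration over the shell $R\le|\xi|\le R+1$ shows that
\begin{equation}\label{eq:shell}
(1+R)^k/w(R)\le CB_k\qquad\text{for all }R\ge0 .
\end{equation}
As $(k+1)^p\le C2^k$, inequality \eqref{eq:gain} thus also holds for $R<R_1(k+1)$.

Because $(1+|\xi|)^{-n}$ is square integrable, \eqref{eq:gain} yields $B_{k+p-n}\le CL^kB_k$. Iterate from $B_0<\infty$ and use that $B_k$ increases with $k$. This gives the first assertion with $\Theta=\frac12\log L$. The second follows from \eqref{eq:shell} with $k=\lfloor(p-n)\log R/(2\Theta)\rfloor$.
\end{proof}

Statement (c) provides a weight with $\log w(t)=r(\log^+t)^2/(4b_0)$. For systems with a coupling point and large $r$, Lemma \ref{lem:smooth} shows that both the order $(\log t)^2$ and the linear dependence on $r$ are optimal. It remains to prove that contraction is necessary, including exclusion of the borderline case $\lambda=1$.

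\begin{lemma}\label{lem:contract}
Let $f\in C^\infty(\X\times\U)$ and $\D_u^df(x_0,u_0)\ne0$ for some $d\ge1$. If a model exists with some weight and an input order $r>d+m/2$, then $\norm{\D_xf(x_0,u_0)}<1$.
\end{lemma}
\begin{proof}
For a unit vector $\eta$, let $\nu_k$ be the infimum of $\norm{g}_w$ over those $g\in\mc H_w$ that are smooth near $0$ and satisfy $g(y)=(\eta\cdot y)^k+O(|y|^{k+1})$. The norm is invariant under rotations and translations, so $\nu_k$ depends neither on $\eta$ nor on the base point. Point evaluation is bounded, so $\nu_0>0$. The test function $\chi(y)(\sin(R\,\eta\cdot y)/R)^k$ gives
\begin{equation}\label{eq:nu}
\nu_k\le\norm{\chi}_{L^2}\,R^{-k}w(kR+1)\quad(R>0),\qquad\text{and in particular}\quad\nu_k\le C^{k+1}.
\end{equation}

\emph{Step 1: a recursion.} We may take $d$ minimal. Choose $v$ with $q:=\partial_v^df(x_0,u_0)\ne0$, where $\partial_v$ is a directional derivative in $u$. Suppose that $x_0$ is interior or that $\mc H_w\subset C^\infty(\R^n)$. We claim that for all $k\ge1$ and all unit vectors $\eta$,
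\begin{equation}\label{eq:jet}
k\,|\eta\cdot q|\,|A^\top\eta|^{k-1}\nu_{k-1}\le\begin{cases}C\nu_k,&y_0\ne0,\\ C\nu_{k-1},&y_0=0,\end{cases}
\end{equation}
with $C$ independent of $k$ and $\eta$.

If $y_0\ne0$, let $g=\ell\,g_0(\cdot-y_0)$ with $g_0$ admissible for $\nu_k$. If $y_0=0$, let $g=(\eta\cdot y)g_0$ with $g_0$ admissible for $\nu_{k-1}$. In both cases $\norm g\le C\norm{g_0}_w$, and the leading Taylor term of $g$ at $y_0$ is $(\eta\cdot(y-y_0))^k$. Let $h(x)=\partial_v^d(g\circ f)(x,u_0)$. By \eqref{eq:slice}, $\norm h_{\mc G_x}\le C\norm{g_0}_w$.

In the chain rule for $h$, a term containing $\D^jg$ with $j\ge2$ also contains $j$ input derivatives of $f$ of orders between $1$ and $d-1$. Each of these is $O(|x-x_0|)$, so the term is $O(|x-x_0|^k)$. The remaining term gives
$$h(x)=k(\eta\cdot q)\big(A^\top\eta\cdot(x-x_0)\big)^{k-1}+O(|x-x_0|^k).$$
Extend $h$ to $\R^n$ by its minimal representation $h(0)+\sum_ix_ih_i$, and multiply by $\chi(\cdot-x_0)$. The result lies in $\mc H_w$ and has norm at most $C\norm{h}_{\mc G_x}$. It is smooth near $x_0$ and has the same leading term. At a boundary point this uses $\mc H_w\subset C^\infty$ and the fact that $\X$ contains a cone with vertex $x_0$. The definition of $\nu_{k-1}$ now gives \eqref{eq:jet}.

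\emph{Step 2: positivity.} Assume that $\norm A\ge1$. There is a coupling point near $(x_0,u_0)$. Apply \eqref{eq:jet} at that point, with $d=1$ and with $\eta$ such that $\eta\cdot q\ne0$ and $A^\top\eta\ne0$ there. By induction, $\nu_k>0$ for all $k$. By \eqref{eq:nu}, $w$ then grows faster than every power, so $\mc H_w\subset C^\infty$. Hence \eqref{eq:jet} is valid at $(x_0,u_0)$ itself.

\emph{Step 3: contradiction.} Let $\eta_0$ be a unit eigenvector of $AA^\top$ with eigenvalue at least $1$. If $\eta_0\cdot q\ne0$, take $\eta=\eta_0$. Otherwise take $\eta=(1-1/k)^{1/2}\eta_0+k^{-1/2}q/|q|$. In both cases $|\eta\cdot q|\ge ck^{-1/2}$ and $|A^\top\eta|^2\ge1-1/k$. Since $(1-1/k)^{k-1}\ge1/e$, inequality \eqref{eq:jet} implies
$$c\sqrt k\,\nu_{k-1}\le\max(\nu_k,\nu_{k-1}).$$
Thus $\nu_k\ge c\sqrt k\,\nu_{k-1}>0$ for all large $k$, which contradicts $\nu_k\le C^{k+1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:model}]
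Lemma \ref{lem:suff} gives (b)$\Rightarrow$(c), and (c)$\Rightarrow$(a) is immediate. Assume (a). For small $\delta>0$, the map $\Phi(y)=\chi(\delta y)y$ is an analytic diffeomorphism on an open ball containing the range of $f$. Its components belong to $\rg{\mc H}_w$ for every weight. So the components of $\Phi\circ f$ belong to each of the spaces $\mc G_x\otimes\mc G_u$ provided by (a).

If $\D_xf\equiv0$, then $\Phi\circ f$ depends only on $u$ and is $C^p$ for every $p$, so it is tame. Otherwise non-flatness provides a coupling point. For every $p>n$ and $|\beta|\le p$, Lemma \ref{lem:smooth} and \eqref{eq:moment} show that all derivatives $\D_x^k\partial_u^\beta(\Phi\circ f)$ exist, are continuous, and are bounded by $C\exp(\Theta k^2/(p-n)+Ck)$. Since $\Theta$ does not depend on $p$, the map $\Phi\circ f$ is again tame.

In both cases $f=\Phi^{-1}\circ(\Phi\circ f)$ is tame. By non-flatness, at each point some $\D_u^df$ with $d\ge1$ is nonzero. Lemma \ref{lem:contract} and compactness give $\lambda<1$, so (b) holds. The last assertion of the theorem combines Lemma \ref{lem:suff} with Lemma \ref{lem:contract} for $d=1$.
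\end{proof}

Near an equilibrium, contraction can be arranged by a preliminary linear feedback.

\begin{corollary}\label{cor:feedback}
Let $f$ be analytic or Gevrey in a neighborhood of $(0,0)$, with stabilizable linearization $(A,B)$. There are an invertible matrix $P$ and a matrix $G$ such that, in the variables $z=Px$ and $v=u-Gx$, statement (c) holds on suitable balls about the origin, and the state ball is invariant.
\end{corollary}
\begin{proof}
Choose $G$ so that $A+BG$ is Schur stable, and $P$ so that $\norm{P(A+BG)P^{-1}}<1$. Near the origin the transformed map $\tilde f$ is tame and satisfies $\norm{\D_z\tilde f}\le\lambda<1$ and $|\tilde f(z,v)|\le\lambda|z|+C|v|$. Apply Lemma \ref{lem:suff} on $|z|\le\delta$, $|v|\le(1-\lambda)\delta/C$, with $\delta$ small.
\end{proof}

\subsection{Learning from Snapshot Data}
The regression problem of \cite{myt} searches over Hilbert--Schmidt operators. With the kernels in (c), the true model belongs to that class. Let $\Pi_N$ be the orthogonal projection onto the span of the sampled features $\rg\psi_{(x_i,u_i)}$, $i\le N$. For noise-free data, the interpolating operator of least Hilbert--Schmidt norm is $M\Pi_N$. If the sample sequence is dense in $\X\times\U$, then $\Pi_N\to I$ strongly, and hence $\norm{M-M\Pi_N}_{\mathrm{HS}}\to0$.

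\subsection{Example}
The system studied numerically in \cite{myt} is $x^+=0.95x-0.2x^3+u$ on $[-1,1]^2$. By Proposition \ref{prop:sobolev}, it has no exact model with a Sobolev weight. It is polynomial and $0.35\le\partial_xf\le0.95$. By Theorem \ref{th:model}, it has an exact Hilbert--Schmidt model with the same input kernel once the state weight is replaced by $w_b$ with $b$ small.

\section{Bilinear Koopman Model under General State Lifting}
The Euclidean norm in Theorem \ref{th:model} reflects the radial symmetry of the kernel. We now drop that symmetry, and assume throughout this section that $f(\X\times\U)\subset\X$. Call a continuous kernel $\rg\kappa$ on $\X$ with $\rg\kappa(0,0)=0$ \emph{rich} if its RKHS $\rg{\mc H}_x$ contains every nonconstant monomial, with $\norm{x^\alpha}\le C^{|\alpha|}$. Linear--radial Sobolev kernels are rich. So are those with weight $w_b$, by \eqref{eq:algebra} and \eqref{eq:embed}. The model \eqref{eq:bilinear}, the space $\mc G_x$ and the operator $K$ are defined as before, with $\rg\phi_{f(x,u)}\in\rg{\mc H}_x$. Let $F_t(x,u_0,\dots,u_{t-1})$ be the state after $t$ steps.

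\subsection{Existence through Mixed Input Derivatives}
The following criterion assumes neither controllability nor differentiability in the state.

\begin{theorem}\label{th:general}
For a continuous map $f:\X\times\U\to\X$ with $f(0,0)=0$, the following are equivalent.
\begin{enumerate}
\item[(A)] For every input order $r>m/2$, a bilinear model exists with some rich state kernel.
\item[(B)] For every $p$ there is $C$ such that, for all $t\ge0$, all $\alpha$ and all $|\beta_0|,\dots,|\beta_{t-1}|\le p$, the following derivatives exist, are continuous on $\X\times\U^t$, and satisfy
\begin{equation}\label{eq:mixed}
\big|\partial_{u_0}^{\beta_0}\cdots\partial_{u_{t-1}}^{\beta_{t-1}}(F_t)^\alpha\big|\le C^{t+|\alpha|}.
\end{equation}
\end{enumerate}
A single model with a rich state kernel and $r>p+m/2$ already implies \eqref{eq:mixed} for that $p$.
\end{theorem}

The construction below indexes features by words, so that the dynamics become a shift. This device comes from the realization theory of state-affine systems \cite{sontag}; see \cite{memory} for a recent infinite-dimensional treatment. Here the shift must in addition be bounded relative to a prescribed input RKHS.

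\begin{proof}
Suppose that a model exists with a rich kernel and $r>p+m/2$. Extend $K$ to $\mc G_x$ by $K1=1$. Applying $K$ repeatedly to the state factor shows that
$$\norm{g\circ F_t}_{\mc G_x\otimes\mc G_u^{\otimes t}}\le\norm K^t\norm g_{\mc G_x}.$$
The state feature is continuous and the input feature is $C^p$ in norm. Taking $g=x^\alpha$ gives \eqref{eq:mixed}. This proves the last assertion and (A)$\Rightarrow$(B).

Assume (B), fix $r$, and take an integer $p\ge r+2m+4$. In Lemma \ref{lem:expand}, multiply $\Lambda_l$ and divide $\eps_l$ by $(1+|l|)^{r+m+3}$. Then
$$S_1=\sum_l\norm{\Lambda_l}_{C^p(\U)^*}<\infty,\qquad S_2=\sum_l\norm{\eps_l}_{\mc G_u}<\infty .$$
By the Hahn--Banach and Riesz theorems, $\Lambda_lh=\sum_{|\beta|\le p}\int\partial^\beta h\,d\mu_{l,\beta}$ for measures whose total variations sum to $\norm{\Lambda_l}$. So these functionals can be applied in each input variable separately. For a word $\omega=(l_0,\dots,l_{t-1})$, possibly empty, and a multi-index $\alpha$, possibly zero, define the continuous function
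$$g_{\omega,\alpha}(x)=\delta^{t+|\alpha|}\,(\Lambda_{l_0}\otimes\dots\otimes\Lambda_{l_{t-1}})\big[F_t(x,\cdot)^\alpha\big].$$
By \eqref{eq:mixed}, $\sum_{\omega,\alpha}\sup|g_{\omega,\alpha}|\le\sum_{t,\alpha}(\delta C)^{t+|\alpha|}S_1^t$, which is finite for small $\delta>0$. Thus $x\mapsto(g_{\omega,\alpha}(x))$ is a continuous map into $\ell^2$. Its RKHS $\mc G$ consists of the functions $g=\sum c_{\omega,\alpha}g_{\omega,\alpha}$, normed by the least possible $\norm c_{\ell^2}$. The empty word shows that $\norm{x^\alpha}_{\mc G}\le\delta^{-|\alpha|}$, including for $\alpha=0$.

Since $F_t(f(x,u),\cdot)=F_{t+1}(x,u,\cdot)$, the function $u\mapsto g_{\omega,\alpha}(f(x,u))$ is $C^p$. Its expansion is
$$g_{\omega,\alpha}(f(x,u))=\delta^{-1}\sum_lg_{l\omega,\alpha}(x)\,\eps_l(u),$$
where $l\omega$ denotes concatenation. For each $l$, the function $\sum_{\omega,\alpha}c_{\omega,\alpha}g_{l\omega,\alpha}$ has norm at most $\norm c_{\ell^2}$ in $\mc G$. All series converge absolutely, and therefore
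$$\norm{g\circ f}_{\mc G\otimes\mc G_u}\le\delta^{-1}S_2\norm g_{\mc G}.$$
Finally, let $\rg{\mc H}_x=\{g\in\mc G:g(0)=0\}$. Its kernel is continuous and rich, and $\R\oplus\rg{\mc H}_x=\mc G$ with equivalent norms. This proves (A).
\end{proof}

\subsection{Reduction to Contraction under Controllability}
Call a smooth system \emph{uniformly controllable} if, for some $N$, the Jacobian of $F_N$ with respect to $(u_0,\dots,u_{N-1})$ has rank $n$ on all of $\X\times\U^N$. This permits $m<n$.

\begin{theorem}\label{th:controllable}
Let $f:\X\times\U\to\X$ be tame, and consider the condition
\begin{equation}\label{eq:eventual}
\max_{\X\times\U^T}\norm{\D_xF_T}<1\quad\text{for some }T\ge1 .
\end{equation}
Condition \eqref{eq:eventual} implies (A). If $f$ is uniformly controllable, then a single model with a rich state kernel and input order $r>1+m/2$ implies \eqref{eq:eventual}. For such systems, (A), (B) and \eqref{eq:eventual} are therefore equivalent.
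\end{theorem}
\begin{proof}
Assume \eqref{eq:eventual} and fix $p$. The map $F_T$ is a tame system whose input region $\U^T$ is again Lipschitz. Lemma \ref{lem:suff} gives it a model with a weight $w_b$ and an input order above $pT+mT/2$. As in the first part of the preceding proof, $(F_{jT})^\alpha$ has tensor norm at most $C^{j+|\alpha|}$. By \eqref{eq:moment}, this controls its derivatives of order at most $p$ in each input and, at the same time, at most $pT$ in the initial state. For $t=jT+i$ with $0\le i<T$, substitute $F_i$ for the initial state. The chain rule gives \eqref{eq:mixed}, so (A) holds by Theorem \ref{th:general}.

For the converse, Theorem \ref{th:general} gives \eqref{eq:mixed} with $p=1$. Suppose that \eqref{eq:eventual} fails. Along a trajectory $\bar x_0,\dots,\bar x_t$ with inputs $\bar u_j$, define backward vectors by
$$\eta_t=\eta,\qquad \eta_j=\D_xf(\bar x_j,\bar u_j)^\top\eta_{j+1}.$$
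For every $t$ there are a trajectory and a unit vector $\eta$ with $|\eta_j|>1/2$ for all $0\le j\le t$. Otherwise, for some $t$, every vector would be halved within $t$ backward steps along every trajectory. Repeating this would give $\norm{\D_xF_T}\le2^{1-T/t}\max(1,\lambda)^t$ for all $T$, and hence \eqref{eq:eventual}.

Take such a trajectory with $t=kN$ and split it into $k$ blocks of length $N$. By compactness there is $c>0$ such that, for any vector $\eta'$, some column of the input Jacobian of $F_N$ has inner product of modulus at least $c|\eta'|$ with $\eta'$. Apply this with $\eta'=\eta_{iN}$. The $i$-th block then contains a scalar input coordinate $s_i$ with $|\partial_{s_i}(\eta\cdot F_t)|\ge c/2$ on the trajectory.

The polynomial $g(y)=(\eta\cdot(y-\bar x_t))^k$ vanishes to order $k$ at the endpoint. Hence, on the trajectory,
$$\big|\partial_{s_1}\cdots\partial_{s_k}(g\circ F_t)\big|=k!\prod_{i=1}^k\big|\partial_{s_i}(\eta\cdot F_t)\big|\ge k!\,(c/2)^k .$$
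The absolute values of the coefficients of $g$ sum to at most $C^k$. So \eqref{eq:mixed} bounds the left side by $C^{k(N+2)}$, which is impossible for large $k$.
\end{proof}

\subsection{Examples}
In the first three examples the state region is $[-1,1]$ or $[-1,1]^2$.

\emph{Stability is not enough.} For $x^+=x-x^3/3+u$ with $|u|\le1/3$, the origin is globally asymptotically stable under zero input. However, $\D_xF_T=1$ at the origin for all $T$. By Theorem \ref{th:controllable}, no rich state kernel gives a model with $r>3/2$.

\emph{Controllability cannot be omitted from Theorem \ref{th:controllable}.} Let $z^+=E(z)$ and $y^+=(y+z+u)/3$ with $|u|\le1$. Here $E$ is any continuous self-map of $[-1,1]$ fixing $0$, for instance the chaotic map $4z^3-3z$. The state $y_t$ is affine in the inputs, and $|y_t|\le3/2$ for complex inputs within distance $1$ of $\U$. Cauchy's estimates bound the left side of \eqref{eq:mixed} by $(p!)^t(3/2)^{|\alpha|}$. So (A) holds.

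\emph{Richness cannot be omitted.} The system $x^+=x+u_1(1-x)-u_2(1+x)$ with $u\in[0,1/2]^2$ is uniformly controllable and violates \eqref{eq:eventual}. It nevertheless has a model with the linear state kernel $xx'$.

\emph{Finite smoothness is not enough for general kernels either.} Let $x^+=E(x)+u$ be scalar, with $E\in C^1$, $E(0)=0$, $E'(0)\ne0$ and $0\in\operatorname{int}\U$. Suppose that a model exists with $r>3/2$ and with the coordinate $x$ in $\rg{\mc H}_x$. Setting $u=0$ shows that $E\in\mc G_x$. Setting $x=0$ shows that every $g\in\mc G_x$ is $C^1$ on $\operatorname{int}\U$.

Suppose that all $g\in\mc G_x$ are $C^k$ there. Then $E$ is a local $C^k$ diffeomorphism at $0$. For $u\in\operatorname{int}\U$, inequality \eqref{eq:slice} shows that $x\mapsto g'(E(x)+u)$ agrees near $0$ with an element of $\mc G_x$. So $g$ is $C^{k+1}$ near $u$. By induction, $E$ is $C^\infty$ near $0$.

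\section{Conclusions and Open Problems}
An exact bounded bilinear model is a strong requirement on a control system. With Sobolev state kernels it fails as soon as the state and the input both act at one point. For the linear--radial kernels of Definition \ref{def:weight} and $C^1$ dynamics that are nowhere flat in the input, models of every input order exist exactly for tame contractions. Log-normal weights then suffice. On an invariant region, rich state kernels allow exactly the systems satisfying (B). Among tame, uniformly controllable systems, these are the ones that contract after finitely many steps.

Two questions are not settled here. For one fixed input order, we have not determined the exact smoothness required of $f$, or the best constant in front of $(\log t)^2$ in the weight. In addition, our proofs that contraction is necessary differentiate the input feature. They leave open whether orders $m/2<r\le1+m/2$ admit further systems.

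\end{document}
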